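# The first-layer bias trajectory determines the whole ReLU network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loukas, Poiitis and Jegelka showed that the distance moved by the first-layer bias in an SGD step bounds the slope of a ReLU network at the sampled training point. We ask how much more these distances contain, and find that they can contain the entire network. Consider a network of depth $d$ with $P$ parameters, trained with the squared loss while its activations on the training set stay fixed. Under an overlap assumption, we give a necessary and sufficient condition on these activations for the step lengths over $O(dP)$ epochs to determine all weights, up to a permutation of the neurons. The result holds for almost every initialization and learning-rate schedule. It also holds for the loss curve, under the squared or the cross-entropy loss. The condition is met with high probability at Gaussian initialization, given polynomially many well-separated inputs. It can also be met by a training set whose size is logarithmic in the width and independent of the depth.

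## 1 Introduction

What can be learned about a neural network (NN) by watching it train? The Benevolent Training Hypothesis of Loukas, Poiitis and Jegelka [1] proposes that training behavior indicates the complexity of the learned function. Their evidence rests on one number per iteration, the length of the update to the first-layer bias $b_1$. After normalization, this length gives the local Lipschitz constant at the sampled point, up to the singular values of the first weight matrix.

Away from the training data, the picture is incomplete. Theorem 2 of [1] bounds the slope in a linear region whose activation vector lies in the span of the training activations. These vectors have one coordinate for each path through the hidden layers, so spanning their whole space takes exponentially many points in the depth. In the experiments of [1], some regions receive no bound at all.

Is information about those regions missing from the step lengths, or is it present but unused?

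### 1.1 Reading the steps together

The bounds in [1] treat each step as a separate measurement. However, each step also changes the weights, and so affects all later measurements. We therefore regard the whole sequence as a *log*, and ask which networks could have produced it. The observer knows the architecture, the data, the sample order and the learning rates. The observer sees no weights, no activations and no update directions.

### 1.2 Main findings: the log determines the weights

**An exact criterion.** While the training activations are fixed, there are three evident ways for weights to escape the log:

- two neurons of one layer are active on the same training points;
- two neurons in consecutive layers are never active together;
- a first-layer neuron is active only on points of an affine hyperplane.

Theorem 1 shows that, under our standing assumption, there is generically no other way. In the absence of these three defects the log determines every weight, up to permutation. It therefore determines the Lipschitz constant of every linear region (Corollary 1).

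**Few training points can suffice.** For width $m$ and input dimension $n\ge\log_2m$, the criterion can be met with $n+\log_2m+1$ points at every depth. This is optimal within a factor of two (Proposition 1). For $n=\log_2 m$ we then need $O(dP\log m)$ iterations, while $P$ are necessary (Proposition 2). The criterion also holds at random initialization (Proposition 3).

These are uniqueness results for exact observations. We do not give an efficient or noise-tolerant reconstruction algorithm. The proofs are in Appendix A.

## 2 Related works

**Identifying a network from its function.** Under suitable conditions, the function computed by a ReLU network determines its weights up to permutation and positive rescaling [2–5], though further symmetries can occur [6]. For a finite sample, Bona-Pellissier et al. [7] characterize local identifiability. Their testable sufficient condition requires at least $P$ minus the number of hidden neurons samples. Our conclusion is global and removes the rescaling ambiguity. It can hold with far fewer points, because the same points are observed repeatedly as the weights move.

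**Identifying a network from its dynamics.** The closest results we know concern shallow models. Yang [8] studies when the loss curve of a quadratic network identifies its initial matrix, for a gradient flow that reduces to a Riccati equation. Proposition C.5.1 of [9] identifies a one-hidden-layer ReLU network, up to permutation, from its function and its tangent kernel on the whole input space. Karlov and Kravatskiy [10] examine what scalar time series reveal about a network's dynamics. We treat every depth, using one finite SGD run on a finite training set.

**Observability.** Recovering a state from a scalar time series is the subject of Takens' theorem [11]. That theorem concerns generic dynamics and observables, so it does not cover a prescribed pair such as ours. Sontag [12] shows that a few generic experiments separate all parameters that any experiment can separate. We adapt his dimension count in Appendix A.4. Most of our work goes into deciding which networks can be separated at all.

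**Expansions in the learning rate.** The neural tangent hierarchy [13] describes training through its behavior for small steps. We mostly use the *highest* coefficient in the step size. The related observation that a large gradient step adds a rank-one spike to a weight matrix is used in [14] to study feature learning.

## 3 Preliminaries and background

The training set is $(x_k,y_k)\in\mathbb R^n\times\mathbb R$ for $k\in[N]$. The network has depth $d\ge2$ and $L=d-1$ hidden layers of widths $n_1,\dots,n_L$:
$$
h_0=x,\qquad h_l=\mathrm{ReLU}(W_lh_{l-1}+b_l),\qquad f(x,w)=W_dh_L+b_d\in\mathbb R .
$$
The vector $w\in\mathbb R^P$ collects all weights and biases. Given a sample order $k_1,\dots,k_T$ and learning rates $\alpha\in(0,\infty)^T$, SGD produces the *run*
$$
w^{(t)}=w^{(t-1)}-\alpha_t\nabla_w\,\ell\big(f(x_{k_t},w^{(t-1)}),y_{k_t}\big).
$$
An *epoch* is an interval of iterations in which every training point is sampled. When we count epochs, they are disjoint.

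### 3.1 Activation patterns

Let $A_{l,i}\subseteq[N]$ be the set of training points on which neuron $i$ of layer $l$ is active. The *pattern* $S$ is the collection of these sets. We also encode it by the diagonal matrices $S_l^k$ with entries $\mathbf 1[k\in A_{l,i}]$.

A run is *settled* if every hidden preactivation at every training point keeps a fixed nonzero sign throughout the run. This is essentially the activation part of Assumption 1 in [1]. Time zero may be any moment of training.

**Assumption 1.** The labels are not all equal. For all $j,k\in[N]$, we have $1+\langle x_j,x_k\rangle\ne0$, and every hidden layer has a neuron that is active on both $x_j$ and $x_k$.

We call the last requirement *overlap*. It says that no two of the training activation vectors of [1] are orthogonal.

### 3.2 Logs and identification

We consider three logs, each with one number per iteration:

1. the lengths $\|b_1^{(t)}-b_1^{(t-1)}\|_2$, under the squared loss $\frac12(f-y)^2$;
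2. the losses at the sampled points, under the squared loss;
3. the losses at the sampled points, under the binary cross-entropy with logit $f$ and labels in $\{0,1\}$.

**Definition 1 (Identified run).** A settled run is *identified* by its log if every settled run with the same architecture, data, sample order, learning rates and log ends at the same weights, up to permutations of the neurons within hidden layers.

The competing run may have any initialization and any pattern. It need not be generic or satisfy overlap.

## 4 Relating the training log to the weights

### 4.1 When the log identifies the run

**Definition 2 (Separating pattern).** A pattern is *separating* if:

- **(a)** within each hidden layer, the sets $A_{l,i}$ are distinct;
- **(b)** $A_{l,i}\cap A_{l+1,i'}\neq\emptyset$ for any two neurons in consecutive hidden layers;
- **(c)** for each first-layer neuron $i$, the points $\{x_k:k\in A_{1,i}\}$ affinely span $\mathbb R^n$.

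**Theorem 1 (Identification).** *There is an absolute constant $C$ with the following property. Fix data and a pattern $S$ satisfying Assumption 1, a sample order with at least $CdP$ epochs, and one of the three logs.*

1. *If $S$ is separating, then for almost every $w^{(0)}$ with pattern $S$, and almost every $\alpha$ for which the run is settled, the run is identified by its log.*
2. *If $S$ is not separating, no settled run with pattern $S$ is identified by its log.*

**Why one number per step is enough.** With the pattern frozen, the network's outputs are polynomials in the step sizes. Their leading coefficients describe a fictitious, infinitely large step, after which every weight matrix has rank one. Such a step on $x_j$ exchanges the forward and backward signals of each neuron. It also removes the neurons that are inactive on $x_j$.

A succession of these steps keeps only the neurons active on *all* points of a chosen set. Inclusion–exclusion then isolates single neurons. Thus the log gives access to products of activation indicators, whereas Theorem 2 of [1] uses their linear combinations. This is why logarithmically many points can suffice. The layers can be told apart because their biases enter the output with different degrees.

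**The role of the learning rates.** The actual steps may be arbitrarily small. A dimension count shows that agreement along one generic schedule forces a polynomial identity on some stretch of the run. Only that identity is evaluated at large steps.

"Almost every $\alpha$" covers any schedule perturbed by arbitrarily small noise with a density. It does not cover an exactly constant rate. If the initial preactivations are nonzero, all sufficiently small learning rates give a settled run.

### 4.2 Corollary: complexity far from the training data

**Corollary 1.** *In case 1 of Theorem 1, the log determines the function $f(\cdot,w^{(T)})$ on all of $\mathbb R^n$. In particular, it determines the Lipschitz constant of every linear region and the global Lipschitz constant.*

This follows because permuting neurons preserves the function.

The sufficient condition for a global bound from Theorem 2 of [1] is that the paths-by-samples activation matrix has full row rank. It requires $N\ge n_1\cdots n_L$. It also implies (a) and (b), since a failure of (a) gives two equal rows and a failure of (b) gives a zero row. Corollary 1 needs no rank condition on this matrix, and it determines the constants exactly. On the other hand, it supplies no formula for them, and it does not say that short steps force them to be small.

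## 5 How much data and training are needed

Conditions (a) and (c) force $N\ge\max\{n+1,\log_2m\}$ for a network of width $m$. This is nearly attained at every depth.

**Proposition 1 (Few points).** *Let all hidden layers have width $m=2^q$, and let $n\ge q\ge1$. There are $N=n+q+1$ training points and a nonempty open set of weights whose pattern is separating and satisfies Assumption 1.*

With $n=q$ and cyclic sampling, Theorem 1 then uses $O(dP\log m)$ iterations. The factor $P$ cannot be avoided.

**Proposition 2 (Few iterations do not suffice).** *If $T<P$, then for almost every $(w^{(0)},\alpha)$ giving a settled run, the run is not identified by its log.*

Separating patterns also arise without being designed.

**Proposition 3 (Random initialization).** *Fix $d$. Let all hidden layers have width $m\ge n$, with independent $\mathcal N(0,2/m)$ weights and biases. Let the inputs be unit vectors with $|\langle x_j,x_k\rangle|\le1/2$ for $j\ne k$, any $n+1$ of which are affinely independent. There are $C_d,c>0$ such that, if $m^{C_d}\le N\le e^{cm}$, the pattern is separating and satisfies overlap with probability $1-O_d(1/m)$.*

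## 6 Conclusion

The step lengths of the first-layer bias were introduced as a measure of slope at the training points. For generic settled runs satisfying Assumption 1, they determine the entire network unless one of three explicit defects is present. The same is true of the loss curve.

The proof leaves open whether a constant learning rate suffices, and what happens when the activations keep changing. It also leaves open how many digits of the log are needed. That question will decide whether publishing a training curve can disclose a model in practice.

## References

[1] A. Loukas, M. Poiitis, S. Jegelka. What training reveals about neural network complexity. NeurIPS, 2021.

[2] M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.

[3] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.

[4] P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constructive Approximation*, 2023.

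[5] M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

[6] J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.

[7] J. Bona-Pellissier, F. Malgouyres, F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. NeurIPS, 2022.

[8] D. Yang. Spectral indistinguishability and learning-curve identifiability in quadratic networks. arXiv:2610.20678, 2026.

[9] How many bits do activation crossings reveal in ReLU training? arXiv:2612.21363, 2026.

[10] N. Karlov, A. Kravatskiy. What can a time series of loss, weight norm, or neuron activation reveal about a neural network? arXiv:2611.37938, 2026.

[11] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898, 1981.

[12] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.

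[13] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[14] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.

[15] S. Srinivas, F. Fleuret. Full-gradient representation for neural network visualization. NeurIPS, 2019.

[16] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Deferred technical arguments

### A.1 Frozen networks and leading coefficients

For a fixed pattern $S$, define the following polynomials in $w\in\mathbb R^P$, where $1\le l\le L$:
$$
h_0^k=x_k,\qquad h_l^k=S_l^k(W_lh_{l-1}^k+b_l),\qquad f_k=W_dh_L^k+b_d,
$$
$$
g_d^k=1,\qquad g_l^k=S_l^kW_{l+1}^\top g_{l+1}^k .
$$
Along a settled run with pattern $S$, these are the true forward and backward signals. For $1\le l\le d$, the gradient $\nabla f_j$ has $W_l$-component $g_l^j(h_{l-1}^j)^\top$ and $b_l$-component $g_l^j$. Put
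$$
c_0^{jk}=1+\langle x_j,x_k\rangle,\qquad c_l^{jk}=\langle h_l^j,S_l^kg_l^j\rangle,\qquad \Pi_l^{jk}=c_l^{jk}\cdots c_L^{jk},\qquad \beta_l^k=\langle g_l^k,b_l\rangle ,
$$
with $\Pi_d^{jk}=1$.

Each expression below carries a degree bound that is valid for all patterns. The bounds for $h_l^k$, $g_l^k$, $b_l$ and $f_k$ are $l$, $d-l$, $1$ and $d$, and bounds add under products.

For an expression $p$ with bound $D$, let $R_jp$ be the coefficient of $\eta^D$ in $p(w+\eta\nabla f_j(w))$. Equivalently, $R_jp$ is the degree-$D$ homogeneous part of $p$, evaluated at $\nabla f_j(w)$. Hence $R_j$ is multiplicative and ignores terms of lower degree.

**Lemma 1.** *For every pattern and $1\le l\le L$,*
$$
R_jh_l^k=c_0^{jk}\cdots c_{l-1}^{jk}\,S_l^kg_l^j,\qquad R_jg_l^k=\Pi_{l+1}^{jk}\,S_l^kh_l^j,\qquad R_jf_k=\Pi_0^{jk},\qquad R_j\beta_l^k=\Pi_l^{jk}, \tag{1}
$$
$$
c_l^{kk}=f_k-\beta_{l+1}^k-\dots-\beta_d^k . \tag{2}
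$$

*Proof.* We have $R_jh_1^k=c_0^{jk}S_1^kg_1^j$. For $l\ge2$, the bias $b_l$ is a lower-degree term of $h_l^k$, so
$$
R_jh_l^k=S_l^kg_l^j\,\langle h_{l-1}^j,R_jh_{l-1}^k\rangle .
$$
Likewise $R_jf_k=\langle h_L^j,R_jh_L^k\rangle$ and $R_jg_l^k=S_l^kh_l^j\langle g_{l+1}^j,R_jg_{l+1}^k\rangle$. Induction, together with $R_jb_l=g_l^j$, gives (1).

The definitions give $f_k=c_L^{kk}+\beta_d^k$ and $c_l^{kk}=c_{l-1}^{kk}+\beta_l^k$ for $2\le l\le L$. This proves (2), which is a form of the full-gradient identity [15]. ∎

For $d\ge3$, set
$$
a_{jk}=c_2^{jk},\qquad H_{jk}=\|S_2^kh_2^j\|^2,\qquad G_{jk}=\|S_2^kg_2^j\|^2 .
$$
For $d=2$, set all three equal to $1$. Call $w$ *regular* if:

- **(G1)** all $c_l^{jk}$ and all $r_k:=f_k-y_k$ are nonzero, and $h_{l,i}^kg_{l,i}^k\ne0$ whenever $k\in A_{l,i}$;
- **(G2)** $D_{jk}:=(c_0^{jj}c_0^{kk})^2a_{jk}^4-(c_0^{jk})^4a_{jj}^2H_{jk}G_{jk}$ is nonzero whenever $x_j\ne x_k$;
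- **(G3)** for all $k$ and $1\le l\le L$, the polynomial $\eta\mapsto c_l^{kk}(w+\eta\nabla f_k(w))$ has $d$ distinct complex roots.

**Lemma 2.** *Under Assumption 1, the regular points are the complement of the zero set of a nonzero polynomial.*

*Proof.* Each condition says that certain polynomials do not vanish. For (G3), these are a leading coefficient and a discriminant. It suffices to show that none of them is identically zero.

By overlap, there is a path of hidden neurons active on both $j$ and $k$. When $j=k$, it can pass through any prescribed active neuron. Set the bias of its first neuron and the subsequent weights along it to $1$, and all other parameters to $0$. Then $c_l^{jk}=1$ for $l\ge1$, and $h_{l,i}^kg_{l,i}^k=1$ along the path. Moreover, $D_{jk}=(c_0^{jj}c_0^{kk})^2-(c_0^{jk})^4$. This is positive when $x_j\ne x_k$, because $(x_j,1)$ and $(x_k,1)$ are not parallel. Also $r_k\not\equiv0$, since it depends on $b_d$.

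For (G3), take a path active on $k$ and distinct positive numbers $\omega_1,\dots,\omega_d$. Write $\bar x=(x_k,1)$. Give the first neuron the incoming weights and bias $\omega_1\bar x/\|\bar x\|$. Give the subsequent edges the weights $\omega_2,\dots,\omega_d$, and set everything else to zero.

Let $\bar f$ be the degree-$d$ part of $f_k$. By (2), it is also the degree-$d$ part of $c_l^{kk}$. As $\tau\to\infty$,
$$
\tau^{-d}c_l^{kk}\big(\tau w+\tau^{2-d}\zeta\,\nabla f_k(\tau w)\big)\;\longrightarrow\;\bar f\big(w+\zeta\nabla\bar f(w)\big)=\|\bar x\|\prod_{q=1}^d\Big(\omega_q+\zeta\,\frac{\bar f(w)}{\omega_q}\Big),
$$
coefficient by coefficient in $\zeta$. The limit has $d$ distinct roots. Hence so does the left side for large $\tau$. ∎

### A.2 Outputs that agree for all step sizes

Fix a block of indices $k_1,\dots,k_M$. Let $w$ and $w'$ be weights whose true patterns are $S$ and $S'$. A prime on an expression means that it is formed with $S'$. For indeterminates $\eta_1,\dots,\eta_M$, put $w_0=w$, $w_0'=w'$ and
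$$
w_t=w_{t-1}+\eta_t\nabla f_{k_t}(w_{t-1}),\qquad w_t'=w_{t-1}'+\eta_t\nabla f'_{k_t}(w_{t-1}'). \tag{3}
$$

**Lemma 3.** *Let $S$ be separating and satisfy Assumption 1, and let $w$ be regular. Suppose that the block has at least $C_1d$ epochs, where $C_1$ is a large absolute constant. Suppose also that, for some constants $\gamma_k$,*
$$
f_{k_t}(w_{t-1})=f'_{k_t}(w'_{t-1})+\gamma_{k_t}\quad\text{in }\mathbb R[\eta],\qquad t=1,\dots,M .
$$
*Then all $\gamma_k$ have a common value $\gamma$. After a permutation of neurons, $w$ and $w'$ agree except that $b_d=b_d'+\gamma$.*

*Proof.* Call an expression $p$ *shared at time $t$* if $p(w_t)=p'(w'_t)$ in $\mathbb R[\eta]$. Here the primed version of $f_k$ is taken to be $f_k'+\gamma_k$. This leaves (1) unchanged and adds only a constant to (2). We use three rules.

- **(S1)** An expression shared at time $t$ is shared at all earlier times. To see this, set the intervening step sizes to zero.
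- **(S2)** Sums and products of shared expressions are shared. If $p_1p_2$ and $p_2$ are shared and $p_2(w)\ne0$, then $p_1$ is shared. Indeed, $p_2(w_t)$ is nonzero at $\eta=0$, and $\mathbb R[\eta]$ has no zero divisors.
- **(S3)** If $p$ is shared at time $t$ and $k_t=j$, then every coefficient of $\eta\mapsto p(\,\cdot+\eta\nabla f_j)$ is shared at time $t-1$. To see this, compare powers of $\eta_t$.

So, at the cost of moving back one epoch, we may apply every $R_j$ to every shared expression. By hypothesis and (S1), all $f_k$ are shared just before the last epoch. We work backwards from there and omit the times. Part 1 costs at most $d$ epochs. The other parts treat all layers simultaneously and cost $O(1)$ epochs.

**Part 1: separating the layers.** By (1), all $\Pi_1^{jk}$ are shared. Suppose that all $\Pi_l^{jk}$ are shared for some $1\le l<L$. Then so is
$$
Q=f_k^{\,d-l}-\Pi_l^{kk}.
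$$
Expand the $d-l$ factors of $\Pi_l^{kk}$ using (2). The term $\beta_q^k$ has degree $d-q+1$, and $\beta_{l+1}^k$ occurs only in the first factor. Therefore
$$
Q=f_k^{\,d-l-1}\beta_{l+1}^k+\big(\text{terms of degree less than }d(d-l-1)+d-l\big).
$$
Using the degree bound $d(d-l-1)+d-l$ for $Q$, we find that
$$
R_jQ=(\Pi_0^{jk})^{d-l-1}\,\Pi_{l+1}^{jk}
$$
is shared. By (S2), so is $\Pi_{l+1}^{jk}$. Induction and a further use of (S2) show that every $c_l^{jk}$ is shared.

**Part 2: separating the neurons.** Fix a hidden layer $l$, a constant vector $u\in\mathbb R^{n_l}$, and integers $\mu,\nu\ge0$ that are not both zero. For $k\in A\subseteq[N]$, put
$$
F_{\mu,\nu}^k(A)=\sum_{i:\,A\subseteq A_{l,i}}u_i\,(h_{l,i}^k)^\mu(g_{l,i}^k)^\nu .
$$
By (1),
$$
R_jF_{\mu,\nu}^k(A)=(c_0^{jk}\cdots c_{l-1}^{jk})^\mu\,(\Pi_{l+1}^{jk})^\nu\;F_{\nu,\mu}^j(A\cup\{j\}). \tag{4}
$$
The prefactor is shared and nonzero at $w$, so it can be cancelled.

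Suppose that $F_{\mu,\nu}^k(A_0)$ is shared, and let $A\supseteq A_0$. Move backwards through one epoch, applying (4) whenever the sampled index belongs to $A$. Then apply $R_k$ once or twice, so that the total number of applications is even. This shows that $F_{\mu,\nu}^k(A)$ is shared, and the same three epochs serve for all $A$. By inclusion–exclusion,
$$
\sum_{i:\,A_{l,i}=A}u_i(h_{l,i}^k)^\mu(g_{l,i}^k)^\nu=\sum_{B\supseteq A}(-1)^{|B\setminus A|}F_{\mu,\nu}^k(B) \tag{5}
$$
is shared for every $A\supseteq A_0$. We call this argument a *sweep*. Until Part 4, we take $u=\mathbf 1$.

Sweep from $F_{1,1}^k(\{k\})=c_l^{kk}$. The sets $A_{l,i}$ are distinct by (a), and nonempty by (b) and (c). For $A=A_{l,i}$ and $k\in A$, the left side of (5) is therefore a single term, which is nonzero at $w$ by (G1). So layer $l$ of the second network has a neuron with the same active set.

Both layers have $n_l$ neurons. After permuting the second network, we thus have $S'=S$, and every product $h_{l,i}^kg_{l,i}^k$ is shared.

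**Part 3: separating forward and backward signals.** First let $2\le l\le L$. Then $\beta_l^k=c_l^{kk}-c_{l-1}^{kk}$ is shared. By (S3), so is the coefficient of $\eta^{d-l}$ in $\beta_l^k(w+\eta\nabla f_k)$. This coefficient is
$$
Q=\Pi_{l+1}^{kk}\langle h_l^k,b_l\rangle+\langle v,g_l^k\rangle ,
$$
where $v$ is the coefficient of $\eta^{d-l-1}$ in $g_l^k(w+\eta\nabla f_k)$.

The first term has degree bound $d(d-l-1)+l+1$. Since $v$ has degree at most $(d-l-1)(d-1)+1$, the second has degree at most $d(d-l-1)+2$. This is smaller because $l\ge2$. Thus
$$
R_kQ=(\Pi_0^{kk})^{d-l-1}\,c_0^{kk}\cdots c_{l-1}^{kk}\,\|g_l^k\|^2 .
$$
It follows that $\|g_l^k\|^2$ is shared. By (4), so are $\|h_l^k\|^2$, $H_{jk}$ and $G_{jk}$. A sweep shows that every $(h_{l,i}^k)^2$ with $l\ge2$ is shared.

For the first layer, use the coefficient of $\eta$ in $f_k(w+\eta\nabla f_k)$, namely
$$
\|\nabla f_k\|^2=\sum_{l=1}^d\|g_l^k\|^2\big(1+\|h_{l-1}^k\|^2\big).
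$$
Removing the terms already known to be shared leaves $c_0^{kk}\|g_1^k\|^2+\|g_2^k\|^2\|h_1^k\|^2$. Write $X=\|S_1^kh_1^j\|^2$ and $Y=\|S_1^kg_1^j\|^2$. Apply $R_j$, and cancel $(\Pi_3^{jk})^2$ if $d\ge3$. We obtain the shared expression
$$
c_0^{kk}a_{jk}^2\,X+(c_0^{jk})^2H_{jk}\,Y .
$$
Apply $R_j$ again, and cancel $(c_0^{jj}c_1^{jj}\Pi_3^{jj})^2$ if $d\ge3$. We obtain the shared expression
$$
(c_0^{jk})^2a_{jj}^2G_{jk}\,X+c_0^{kk}(c_0^{jj})^2a_{jk}^2\,Y .
$$
The four coefficients are shared, and their determinant is $D_{jk}$. By (G2) and (S2), $X=F_{2,0}^j(\{j,k\})$ is shared whenever $x_j\ne x_k$. By (c), a first-layer neuron active on $j$ is also active on some such $k$. A sweep therefore shows that every $(h_{1,i}^j)^2$ is shared.

In every hidden layer we now have $h_{l,i}^k(w_t)=\pm h_{l,i}^k(w_t')$ in $\mathbb R[\eta]$. For $k\in A_{l,i}$, both polynomials are positive at $\eta=0$, where they are outputs of active ReLU neurons. So the sign is $+$, and all $h_{l,i}^k$ are shared. By Part 2 and (S2), so are all $g_{l,i}^k$.

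**Part 4: recovering the weights.** All gradients $\nabla f_k$ are now shared. By (3), $w_t-w_t'=w-w'$ at all remaining times.

Fix a neuron $i$ of a layer $l$, regarding the output neuron as always active. Let $u$ and $u_0$ be the differences between its incoming weights and between its biases in the two networks. For $k\in A_{l,i}$,
$$
\langle u,h_{l-1}^k(w_t)\rangle+u_0=\begin{cases}0,&l<d,\\ \gamma_k,&l=d.\end{cases} \tag{6}
$$
If $l=1$, condition (c) gives $u=0$ and $u_0=0$.

If $l\ge2$, form the sums $F$ in layer $l-1$ with this vector $u$. Equation (6) says that $F_{1,0}^k(\{k\})$, evaluated at $w_t$, is constant in $\eta$. Its leading coefficient in any step size therefore vanishes. The reasoning behind (S1)–(S3) applies equally to identities $p(w_t)=0$, so a sweep shows that (5) vanishes for all $A\ni k$.

By (a), this gives $u_{i'}=0$ for every neuron $i'$ of layer $l-1$ that is active on $k$. As $k$ ranges over $A_{l,i}$, all $i'$ are covered. For $l<d$ this is (b), and for $l=d$ it holds because active sets are nonempty. Thus $u=0$. Now (6) gives $u_0=0$ if $l<d$, and $u_0=\gamma_k$ for every $k$ if $l=d$. ∎

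### A.3 From step lengths to outputs

For the squared loss, replace (3) by
$$
w_t=w_{t-1}-\alpha_t(r_{k_t}\nabla f_{k_t})(w_{t-1}),\qquad w'_t=w'_{t-1}-\alpha_t(r'_{k_t}\nabla f'_{k_t})(w'_{t-1}), \tag{7}
$$
where $r_k'=f_k'-y_k$ and the $\alpha_t$ are indeterminates. The squared length of the bias step is $\alpha_t^2\Lambda_{k_t}(w_{t-1})$, where
$$
\Lambda_k=r_k^2\|g_1^k\|^2 .
$$
Define sharing as before, now in $\mathbb R[\alpha]$. Rules (S1) and (S2) are unchanged. For $p$ with degree bound $D$, rule (S3) now yields $\tilde R_jp:=r_j^DR_jp$. The operation $\tilde R_j$ is again multiplicative.

**Lemma 4.** *Let $S$ and $w$ be as in Lemma 3, and let the block have at least $C_2d$ epochs, where $C_2\ge C_1$ is a large absolute constant. Suppose that $\Lambda_{k_t}$ is shared at time $t-1$ for every $t$, or that $r_{k_t}^2$ is. Then $w'=w$ up to a permutation of neurons.*

*Proof.* Parts 1 and 2 cost $O(1)$ epochs.

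**Part 1: lengths determine losses.** Suppose that the $\Lambda_k$ are shared. Fix $k$ and drop it from the notation. Put $E=r^dc_0c_1\cdots c_L$. By (1) and (2),
$$
\tilde Rr=\tilde Rc_l=E\quad(1\le l\le L),\qquad \tilde RE=c_0E^{2d-1},\qquad \tilde R\|h_1\|^2=c_0^2\Lambda .
$$
Consequently,
$$
\tilde R\Lambda=E^2r^{2d-2}(c_2\cdots c_L)^2\|h_1\|^2,\qquad \tilde R\tilde R\Lambda=c_0^4E^{8d-8}\Lambda .
$$
Since $\Lambda(w)\ne0$, the expression $E^{8d-8}$ is shared. Moving back to a time $t$ with $k_t=k$, we obtain
$$
(r')^d\,c_1'\cdots c_L'=\pm\,r^d\,c_1\cdots c_L . \tag{8}
$$

Fix real $\alpha_1,\dots,\alpha_{t-1}$ for which $w_{t-1}$ is regular. These values are dense by Lemma 2, since $w$ is regular. View (8) as an identity in $\alpha_t$. The polynomials $r,c_1,\dots,c_L$ have degree exactly $d$ and a common leading coefficient. The primed ones have degree at most $d$ and a common coefficient of $\alpha_t^d$. By (8), their degree is also exactly $d$.

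By (G3), each root of $c_1\cdots c_L$ has multiplicity at most $L=d-1$. Suppose that a complex number has multiplicity $e'$ in $r'$ and $e$ in $r$. Then (8) gives $de'\le de+d-1$, so $e'\le e$. Hence $r'$ divides $r$, and $r'=\lambda r$ for a real number $\lambda$. Comparing leading coefficients in (8) gives $\lambda^{2d-1}=\pm1$.

Thus $(r')^2=r^2$ for a dense set of step sizes, and $r^2$ is shared.

**Part 2: the signs agree.** Under either hypothesis we now have $r_k'=s_kr_k$ for constants $s_k\in\{\pm1\}$. Applying $\tilde R_j$ to this identity and cancelling gives
$$
(\Pi_1^{jk})'=s_ks_j^d\,\Pi_1^{jk}. \tag{9}
$$
By (1), $R_kc_l^{jk}=\Pi_0^{kj}$ for $1\le l\le L$. Hence $\tilde R_k\Pi_1^{jk}=r_k^{dL}(\Pi_0^{kj})^L$. Apply $\tilde R_k$ to (9), and then use (9) with $j$ and $k$ exchanged. This gives
$$
s_k^{dL}(s_js_k^d)^L=s_ks_j^d .
$$
The left side equals $s_j^L$, and $d+L$ is odd. So $s_j=s_k$. Call the common sign $s$.

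**Part 3: reduction to Lemma 3.** Let $J$ multiply $W_d$ and $b_d$ by $s$. It preserves patterns, and
$$
f_k'(Jv)=sf_k'(v),\qquad \nabla f_k'(Jv)=sJ\nabla f_k'(v).
$$
On the remaining part of the block, $w_t$ and $Jw_t'$ therefore satisfy (3) with $\eta_t=-\alpha_tr_{k_t}(w_{t-1})$. Moreover,
$$
f_k(w_t)=f_k'(Jw_t')+(1-s)y_k .
$$
At $\alpha=0$, the map $\alpha\mapsto\eta$ has an invertible diagonal Jacobian by (G1). So the last identity holds for an open set of $\eta$, and hence in $\mathbb R[\eta]$.

By Lemma 3, $(1-s)y_k$ does not depend on $k$. The labels are not all equal, so $s=1$. Lemma 3 with $\gamma=0$ completes the proof. ∎

### A.4 Proof of Theorem 1

**Separating patterns.** Fix a regular $w^{(0)}$ with pattern $S$. By Lemma 2, this excludes only a null set. Taking $C$ large enough, divide the iterations into $P+1$ consecutive blocks with at least $C_2d$ epochs each.

For logs 1 and 2, use the recursion (7), write $\xi=\alpha$, and let $p_k$ be $\Lambda_k$ or $r_k^2$, respectively.

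For log 3, the loss is strictly monotone in the logit. Two runs with equal logs thus have equal outputs and equal values of
$$
\eta_t=-\alpha_t\big(\mathrm{sigmoid}(f_{k_t})-y_{k_t}\big).
$$
In this case use (3), write $\xi=\eta$, and let $p_k=f_k$. For the first run, with its pattern frozen, the map $\alpha\mapsto\eta$ is smooth. Its Jacobian is triangular with nonzero diagonal, so preimages of null sets are null. In all three cases, it therefore suffices to exclude a null set of $\xi\in\mathbb R^T$.

Fix a competing pattern $S'$. For a competing initialization $v\in\mathbb R^P$, consider the polynomials
$$
e_t(v,\xi)=p_{k_t}(w_{t-1})-p'_{k_t}(w'_{t-1}).
$$
Call a block *silent* at $(v,\xi)$ if all its $e_t$ vanish identically in that block's step sizes, when $v$ and the step sizes of earlier blocks are held fixed.

Let $V_0=\mathbb R^P$. Let $V_q$ consist of the choices of $v$ and of the step sizes in the first $q$ blocks for which all $e_t$ in those blocks vanish, but none of those blocks is silent. These sets are semialgebraic.

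We use two standard facts about semialgebraic maps [16]. They do not increase dimension. Also, if all fibers have dimension at most $e$, then the dimension of the domain exceeds that of the target by at most $e$.

Each fiber of $V_q\to V_{q-1}$ lies in the zero set of a nonzero polynomial in the step sizes of block $q$. Therefore
$$
\dim V_{P+1}\le P+T-(P+1)<T .
$$
The projection of $V_{P+1}$ to the $\xi$-coordinates is thus null. Exclude it for each of the finitely many $S'$. Also exclude those $\xi$ for which the first network is not regular at the start of some block. By Lemma 2, they lie in the zero set of a polynomial that is nonzero at $\xi=0$.

Now take any remaining $\xi$ giving a settled run, and any settled competitor with the same log. All $e_t$ vanish, so some block is silent. Lemma 4, or Lemma 3 for log 3, shows that the two networks agree up to permutation at the start of that block. SGD commutes with permutations of neurons, so they also agree at time $T$.

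**Non-separating patterns.** We deform the whole run continuously.

- If (a) fails, let $O$ be a rotation in the plane of two neurons of layer $l$ with the same active set. It commutes with every $S_l^k$. Replace $(W_l,b_l,W_{l+1})$ by $(OW_l,Ob_l,W_{l+1}O^\top)$.
- If (b) fails, add a constant to the weight between two neurons that are never active together.
- If (c) fails for neuron $i$, add to its incoming weights and bias a multiple of a nonzero vector orthogonal to all $(x_k,1)$ with $k\in A_{1,i}$.

Each map is an isometry of $\mathbb R^P$ that preserves every polynomial $f_k$. It therefore carries frozen runs to frozen runs. It also preserves the losses and the lengths of the $b_1$ steps. For small deformations, the finitely many nonzero preactivations keep their signs, so the new run is a true settled run.

The final weights take infinitely many values under the deformation. In the first case this holds because the two neurons have nonzero preactivations, and so nonzero incoming parameters. Since a permutation orbit is finite, the run is not identified. ∎

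### A.5 Proof of Proposition 1

Take the inputs $0$, $e_1,\dots,e_q$ and $-\varepsilon e_1,\dots,-\varepsilon e_n$, with any labels that are not all equal. Index the neurons of each layer by the subsets $I\subseteq[q]$. We give neuron $I$ the preactivation $+1$ at $0$ and at $e_j$ for $j\in I$, and the preactivation $-1$ at the other $e_j$ with $j\le q$.

This is possible whenever the images of $0,e_1,\dots,e_q$ in the previous layer are affinely independent, as they are at the input. The property passes to the next layer. Indeed, on the neurons $\emptyset,\{1\},\dots,\{q\}$, the image of $0$ is the all-ones vector and the image of $e_j$ is the indicator of $\{j\}$.

For small $\varepsilon\in(0,1)$, every neuron is active at $0$ and at all $-\varepsilon e_j$. This gives (b) and (c), while (a) holds by construction. Neuron $[q]$ is active on every point, which gives overlap. All inner products of inputs exceed $-1$. Finally, the preactivations are nonzero, so the pattern persists on an open set of weights. ∎

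### A.6 Proof of Proposition 2

Fix a pattern and freeze it. The log, squared in the case of lengths, is an analytic function of $(w^{(0)},\alpha)$. Outside a null set, its Jacobian in $w^{(0)}$ has locally constant rank, which is at most $T<P$. By the constant rank theorem, a curve of initializations through $w^{(0)}$ gives the same log. Those close to $w^{(0)}$ give settled runs.

The Jacobian determinant of $w^{(0)}\mapsto w^{(T)}$ is analytic and equals $1$ at $\alpha=0$. It is therefore nonzero almost everywhere. Wherever it is nonzero, the curve yields infinitely many final weights. ∎

### A.7 Proof of Proposition 3

Condition on the layers below $l$. Let $Z_i(k)$ be the preactivation of neuron $i$ of layer $l$ at $x_k$, multiplied by $\sqrt{m/2}$. The vectors $Z_i$ are independent centered Gaussians with covariances $1+\langle h_{l-1}^j,h_{l-1}^k\rangle>0$.

Each neuron is thus active on both $j$ and $k$ with probability at least $1/4$. With probability at least $1/4-\Pr(|\mathcal N(0,1)|<1/10)>1/6$, it is active on both and satisfies
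$$
|Z_i(j)-Z_i(k)|\ge\|h_{l-1}^j-h_{l-1}^k\|/10 .
$$
By Hoeffding's inequality, at least $m/8$ neurons do so, except with probability $e^{-\Omega(m)}$. Combine this with a chi-square tail bound and a union bound. Except with probability $dN^2e^{-\Omega(m)}$, overlap holds and, for all $l,j,k$,
$$
\|h_l^j-h_l^k\|\ge\tfrac1{20}\|h_{l-1}^j-h_{l-1}^k\|,\qquad \|h_l^k\|^2\le4\big(1+\|h_{l-1}^k\|^2\big). \tag{10}
$$
For small $c$, the exceptional probability is $O_d(1/m)$.

Suppose that (10) holds below layer $l$. Then the variances of $Z_i$ are at most some $V$, and its increments have standard deviation at least some $\delta>0$. Both constants depend only on $d$. For a fixed set $B\subseteq[N]$, Sudakov's inequality and Gaussian concentration [17] give
$$
\mathbb E\max_{k\in B}Z_i(k)\ge c'\delta\sqrt{\log|B|},\qquad \Pr\Big(\max_BZ_i\le\mathbb E\max_BZ_i-z\Big)\le e^{-z^2/(2V)},
$$
with $c'>0$ absolute. Hence, for some $\theta=\theta(d)\in(0,1]$, a neuron is inactive on all of $B$ with conditional probability at most $|B|^{-\theta}$. By symmetry, the same bound holds for being active on all of $B$.

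Let $K=\lceil m^{3/\theta}\rceil$, and assume $m\ge2$. For large $C_d$, the data contain $K$ disjoint groups of size at least $(Km^2)^{1/\theta}$. Except with additional probability $d/m$, every neuron is active somewhere in every group. Then $|A_{l,i}|\ge K>n$, which gives (c).

Finally, take $B=A_{l,i}$, on the event $|B|\ge K$. Condition on the lower layers and on neuron $i$. Another neuron of layer $l$ is active on all of $B$ with probability at most $m^{-3}$. Conditioning instead on all layers up to $l$, a neuron of layer $l+1$ is inactive on all of $B$ with probability at most $m^{-3}$. A union bound over at most $2dm^2$ pairs gives (a) and (b). ∎
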